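# Fundamental Limits of Distributed Learning with 1-Bit Gradient Coding and Stragglers

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies distributed learning (DL) in which each training sample is stored by $D$ workers, each worker straggles with probability $p$, and each response carries $b$ bits per model parameter. For $b=1$, the gradient coding method of Li and Skoglund has mean squared error $O(1/T)$ after $T$ iterations, and its gradient error decays as $1/D$. We determine the best possible behavior in both $T$ and $D$, over all methods. First, for smooth losses with a nondegenerate global minimizer, the optimal mean squared error is $(p+(1-p)4^{-b})^{DT}e^{o(T)}$. The factor is independent of the condition number, and it is attainable on every data distribution with $D$ copies of each sample. Second, we determine the optimal gradient error of a single iteration up to a logarithmic factor, for every exchangeable straggler model. With independent stragglers it decays exponentially in $D$, even for 1-bit messages, and we find the exact exponent.**

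## I. INTRODUCTION

Distributed learning (DL) is slowed down by stragglers, which are workers that fail to respond, and by the cost of exchanging gradients. Gradient coding (GC) addresses the first problem by storing each sample on several workers [2]. Quantization addresses the second. A system that uses both must balance redundancy, message length and accuracy.

For real-valued messages this balance is well understood. Exact GC with $D$ copies and $s$ stragglers can shorten messages by the factor $D-s$ [3], on any data distribution [4]. Later schemes adapt to the number of stragglers or use partial work [5], [6]. Approximate GC handles random stragglers [7]–[10]. There the optimal error is of order $p^D$, and fractional repetition attains it [7], [8].

Less is known when messages have finitely many bits. Li and Skoglund [1] combined the stochastic gradient code of [9] with 1-bit quantization. They proved an $O(1/T)$ bound for strongly convex losses and proposed multi-bit quantization as a way to improve the trade-off. Error feedback [11] and optimized bit allocation [12] have been added since. In these methods each worker quantizes its own linear combination of gradients, and redundancy serves to average the resulting noise. For example, equation (40) of [1] gives the mean squared error
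$$\frac{w-1+p}{(1-p)D}\tag{1}$$
in dimension $w$ when one gradient has unit norm and the others vanish. Without stragglers or redundancy, quantized gradient methods can converge linearly, with factors that depend on the condition number [13], [14]. To our knowledge, the optimal performance with both stragglers and redundancy has not been determined.

We determine it over many iterations and within a single iteration.

1) **Many iterations.** We find the exact optimal convergence factor for every data distribution and every straggler law that is i.i.d. over time (Theorem 1). The result covers non-convex losses and needs no bound on the individual gradients. It gives the exact trade-off between computation and communication: accuracy $\varepsilon$ costs $(1+o(1))\,w\log_2(1/\varepsilon)/(D(1-p))$ bits per worker.

2) **One iteration.** We characterize the optimal gradient error, up to a logarithmic factor, by a single integral equation (Theorem 2). With independent stragglers the error is $e^{-(E+o(1))D}$ for an explicit $E>0$ (Theorem 3), in contrast to (1). Logarithmic redundancy then gives 1-bit gradient descent the $O(1/T)$ stationarity rate of exact gradient descent (Corollary 1).

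Our proofs use the following earlier ideas.

1) The expression $p+(1-p)4^{-b}$ appears in the data-rate theorem for control over one erasure link [15]. Our converse for many iterations is a volume argument as in [16]. The matching method uses modulo quantization [17], a quantized Newton step [18], and the fact that finite-field sums can be computed at the min-cut rate when link capacities are known [4], [19]. The new element is a queueing code that attains the min-cut when the capacities are random and are revealed only afterwards.

2) Our single-iteration code combines fractional repetition with priority encoding [20], [21]. Its converse follows the method of Tian, Mohajer and Diggavi [22], who extended Ozarow's technique [23] to many descriptions. Their general guarantee allows a constant gap in bits per description, which is too large when $b=1$. We choose the auxiliary variables from the straggler law, and the converse then loses only a constant factor in error.

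Section II gives the model, Section III the two methods, and Section IV their analysis. Section V evaluates the limits, and Section VI concludes.

## II. PROBLEM MODEL

As in [1], $n$ workers minimize
$$\hat L(\boldsymbol\beta)=\sum_{i=1}^m L(\mathbf a_i,\boldsymbol\beta),\qquad \boldsymbol\beta\in\mathbb R^w,$$
where $\mathbf a_1,\dots,\mathbf a_m$ are the training samples. There are two stages.

1) In the **data distribution stage**, sample $i$ is given to a nonempty set $\mathcal W_i$ of $d_i$ workers. Worker $j$ holds the samples in $\mathcal S_j=\{i:j\in\mathcal W_i\}$. We write $d_{\min}=\min_i d_i$.

2) In iteration $t$ of the **learning stage**, $I_j^t=1$ if worker $j$ responds and $I_j^t=0$ if it straggles. A responding worker broadcasts a packet of $B=bw$ bits to all workers, where $B$ is a positive integer. Nothing else is sent. The 1-bit setting is $b=1$.

The *history* consists of the packets delivered so far and their senders. A packet may be any function of the sender's data, the history and shared randomness. The common parameter vector $\boldsymbol\beta_T$ may be any function of the shared randomness and the history after $T$ iterations.

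Unless stated otherwise, the vectors $(I_1^t,\dots,I_n^t)$ are i.i.d. over $t$ and independent of the data and the shared randomness. We speak of *independent stragglers* when their entries are also independent and equal $0$ with probability $p\in(0,1)$. The number of responding holders of sample $i$ is $Y_i^t=\sum_{j\in\mathcal W_i}I_j^t$.

*Definition 1 (Loss Class):* Fix $S\ge\lambda>0$ and $M,R>0$. An instance belongs to $\mathcal L$ if every $L(\mathbf a_i,\cdot)$ is differentiable, $\hat L$ has a minimizer $\boldsymbol\beta^*$ with $\|\boldsymbol\beta^*\|\le R$, and on the ball $\|\boldsymbol\beta\|\le3R$ the Hessian of $\hat L$ exists, has norm at most $S$, is $M$-Lipschitz, and
$$\hat L(\boldsymbol\beta)-\hat L(\boldsymbol\beta^*)\ge\tfrac\lambda2\|\boldsymbol\beta-\boldsymbol\beta^*\|^2.\tag{2}$$

For suitable constants, $\mathcal L$ contains the strongly convex losses with Lipschitz Hessian. It also contains non-convex losses such as the Rosenbrock function used in [1].

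We also study one iteration with no history. The holders of sample $i$ know a gradient $\mathbf g_i\in\mathbb R^w$, and the aim is to estimate $\mathbf g=\sum_i\mathbf g_i$.

*Definition 2 (Optimal Gradient Error):* A *code* consists of a data distribution with all $d_i\le D$, encoders, and a decoder with output $\hat{\mathbf g}$. All three may use shared randomness. Let
$$\Delta^*=\inf_{\text{codes}}\ \sup\ \mathbb E\|\hat{\mathbf g}-\mathbf g\|^2,$$
where the supremum is over gradients with $\sum_i\|\mathbf g_i\|^2\le1$ and $\|\mathbf g\|\le1$.

For this second problem we assume that the stragglers are *exchangeable*, meaning that their law is invariant under permutations of the workers. Let $Y$ be the number of responses among $D$ given workers, and put
$$f_k=\Pr(Y=k),\qquad F_k=\Pr(Y\le k),\qquad q(u)=\min\{k:F_k\ge u\}.$$
With the convention $1/0=\infty$, define
$$\Psi(x)=\int_x^1\frac{du}{u\,q(u)},\qquad \delta=\min\{x\in(0,1]:\Psi(x)\le 2b\ln2\}.\tag{3}$$
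Note that $\delta\ge\max\{F_0,4^{-bD}\}$. Let $\rho_k(x)=\max\{0,\frac12\log_2(F_k/x)\}$. Integrating over each interval $(F_{k-1},F_k]$ gives
$$\Psi(x)=2\ln2\sum_{k=1}^D\frac{\rho_k(x)-\rho_{k-1}(x)}{k},\qquad x\ge F_0,\ x\in(0,1].\tag{4}$$

## III. THE PROPOSED METHODS

### A. Queued gradient coding (QGC-DL)

This method works with any data distribution and does not use the straggler law. It has one integer parameter $\nu$. Choose a prime $P$ with $2^{\nu B-1}<P\le2^{\nu B}$. An element of $\mathbb F_P$, called a *symbol*, then fits in $\nu$ packets. Put
$$Q=\lfloor P/m\rfloor,\qquad \Lambda=Q^{\nu^3},\qquad K=w\nu^3,\qquad \eta=2m\sqrt w/\Lambda .$$

**Sum queries.** In a *query*, the holders of sample $i$ know a vector $\mathbf v_i\in\mathbb R^w$. All workers know a positive bound $\bar v\ge\|\mathbf v\|$, where $\mathbf v=\sum_i\mathbf v_i$.

The holders round $\Lambda\mathbf v_i/(4\bar v)$ to a nearest integer vector $\mathbf z_i$, using a common rule. They write each entry of $\mathbf z_i\bmod\Lambda$ with $\nu^3$ digits in base $Q$. These $K$ digits are the coefficients of a polynomial $\varphi_i$ over $\mathbb F_P$ of degree less than $K$. The query ends when $K$ values of $\varphi=\sum_i\varphi_i$ are known. Lemma 1 shows that they determine the answer $\hat{\mathbf v}=(4\bar v/\Lambda)\sum_i\mathbf z_i$.

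**Transmission.** Iterations are grouped into *frames* of length $\nu^2$. Each worker keeps a first-in first-out queue, initially holding $\nu^2$ dummy packets, and sends its first packet whenever it responds. Suppose that worker $j$ sent $c_j$ packets during a frame. Two actions follow at the end of that frame.

1) If $K$ values of $\varphi$ are known, the query ends and the next one begins. Leftover packets of the old query will be sent and ignored.

2) Put $k_j=\lfloor c_j/\nu\rfloor$ and $\kappa=\min_i\sum_{j\in\mathcal W_i}k_j$. If $\kappa\ge1$, the workers form a *batch*, described next. Each worker then adds dummy packets until it has appended exactly $c_j$ packets.

To form a batch, take $\kappa$ points of $\mathbb F_P$ not yet used in this query. Let $\mathbf y_i\in\mathbb F_P^\kappa$ list the values of $\varphi_i$ at these points. Assign to the pairs $(j,l)$ with $1\le l\le k_j$ Vandermonde vectors $\mathbf u_{j,l}\in\mathbb F_P^\kappa$ with distinct nodes, so that any $\kappa$ of them form a basis. For each $i$, expand
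$$\mathbf y_i=\sum_{j,l}a_{i,j,l}\,\mathbf u_{j,l}$$
over the first $\kappa$ pairs with $j\in\mathcal W_i$, and set the other coefficients to zero. Worker $j$ appends the $k_j$ symbols $x_{j,l}=\sum_{i\in\mathcal S_j}a_{i,j,l}$ to its queue. Once all symbols of the batch are delivered, the identity
$$\sum_{j,l}x_{j,l}\mathbf u_{j,l}=\sum_i\mathbf y_i$$
reveals $\kappa$ values of $\varphi$.

Each frame starts with $\nu^2$ packets in every queue, so no responding worker is ever idle. The schedule is determined by the history and needs no control bits. A batch must be designed for known message lengths, so we design it for the lengths that the previous frame delivered. A worker that stops responding blocks only the batches already in its queue.

**Parameter update.** Put $r_0=\min\{R,\lambda/(4M)\}$ and $\bar\eta=8\sqrt w\,S\eta/\lambda$. Start at $\boldsymbol\beta=\mathbf 0$. Below, $r$ is a public bound on $\|\boldsymbol\beta-\boldsymbol\beta^*\|$, and $\hat{\mathbf g}$ is the answer to a query for $\nabla\hat L(\boldsymbol\beta)$ with bound $Sr$.

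*Step 1.* Fix a finite net of radius $r_0\sqrt{\lambda/(2S)}$ in the ball $\|\mathbf x\|\le R$. For each net point, query $\hat L(\mathbf x)-\hat L(\mathbf 0)$, padded with zeros to a vector, with bound $2SR^2$. Move to a point with the smallest answer and set $r=r_0$.

*Step 2.* Repeat $\lceil(4S/\lambda)\ln(1/\eta)\rceil$ times: $\boldsymbol\beta\leftarrow\boldsymbol\beta-\hat{\mathbf g}/S$ and $r\leftarrow(1-\lambda/(4S))r$. Then set $r=\eta r_0$.

*Step 3.* For each coordinate vector $\mathbf e_k$, query $\nabla\hat L(\boldsymbol\beta+r\mathbf e_k)-\nabla\hat L(\boldsymbol\beta)$ with bound $Sr$. The answers, divided by $r$, are the columns of a matrix $\mathbf H$.

*Step 4.* Repeat forever: $\boldsymbol\beta\leftarrow\boldsymbol\beta-\mathbf H^{-1}\hat{\mathbf g}$ and $r\leftarrow\bar\eta r$.

### B. Layered gradient coding (LGC-DL)

This code uses no history. Assume that $D$ divides $n$. Split the workers into $n'=n/D$ groups of size $D$, and split the samples into $n'$ parts of nearly equal size. Every worker in group $l$ stores part $l$ and computes the sum $\mathbf G_l$ of its gradients. We describe one group and drop the index $l$.

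**Quantization.** Fix $\sigma_0>0$. Let $\sigma=2^a\sigma_0$, where $a\ge0$ is the least integer with $\sigma\ge\|\mathbf G\|$. Put
$$\mathbf x=\sqrt w\,\mathbf G/\sigma+\mathbf u,$$
where $\mathbf u$ is a shared dither, uniform on $[0,1)^w$ and independent across groups. The group forms one bit string with three parts:

1) the integer $a$, in $w$ bits;
2) the entries of $\lfloor\mathbf x\rfloor$, each as a sign bit and a terminated unary number, padded to $4w$ bits;
3) the first fractional bit of every entry of $\mathbf x$, then the second fractional bit of every entry, and so on.

The second part fits because $\|\lfloor\mathbf x\rfloor\|_1\le2w$.

**Layering.** Write $\rho_k=\rho_k(\delta)$ and $\mu=\lceil\log_2(D+1)\rceil$. Put
$$C_k=w\sum_{h=1}^k\frac{\rho_h-\rho_{h-1}}h,\qquad \bar C_k=\mu\lfloor C_k/\mu\rfloor .$$
By (3) and (4), $C_D\le B$. Layer $k$ consists of the next $k(\bar C_k-\bar C_{k-1})$ bits of the string. It is encoded with a $(D,k)$ Reed–Solomon code over $\mathbb F_{2^\mu}$ and occupies $\bar C_k-\bar C_{k-1}$ bits in each worker's packet.

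**Decoding.** Suppose that $k$ workers of the group respond. If $\rho_k<6$, the group is *lost* and $\hat{\mathbf G}=\mathbf 0$. Otherwise the receiver reads $\lfloor\rho_k\rfloor-6$ fractional bits of every entry. It takes the center $\hat{\mathbf x}$ of the resulting cube and sets $\hat{\mathbf G}=\sigma(\hat{\mathbf x}-\mathbf u)/\sqrt w$. The output is $\hat{\mathbf g}=\sum_l\hat{\mathbf G}_l$.

## IV. THEORETICAL ANALYSIS

### A. The optimal convergence rate

Three lemmas lead to the first theorem. Let $\kappa_\tau$ be the value of $\kappa$ in frame $\tau$, and define the min-cut of that frame as
$$N_\tau=\min_i\sum_{t\in\text{frame }\tau}Y_i^t .$$

*Lemma 1:* For all large $\nu$, every answer satisfies $\|\hat{\mathbf v}-\mathbf v\|\le\eta\bar v$. For every straggler sequence, the number $J$ of completed queries satisfies
$$(J+1)(K+3n^2\nu^2)\ge\sum_\tau\kappa_\tau,$$
where the sum is over completed frames.

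*Lemma 2:* There is a constant $c$ with the following property. For every large $\nu$ there is $A_\nu$ such that, for every instance in $\mathcal L$, every straggler sequence and every $T$, QGC-DL satisfies
$$\|\boldsymbol\beta_T-\boldsymbol\beta^*\|\le A_\nu\,2^{\,cT/\nu}\,2^{-b\sum_{\tau\le T/\nu^2}N_\tau}.\tag{5}$$

Both lemmas are proved in Appendix A.

*Lemma 3:* Fix any method, a sample $i$ and a straggler sequence, and let $N=\sum_{t\le T}Y_i^t$. There is a distribution on $\mathcal L$, depending only on $i$, under which
$$\Pr(\|\boldsymbol\beta_T-\boldsymbol\beta^*\|\le\varepsilon)\le(2^{bN}\varepsilon/R)^w,\qquad \mathbb E\|\boldsymbol\beta_T-\boldsymbol\beta^*\|^2\ge\tfrac13R^2\,4^{-bN}.$$

*Proof:* Take $L(\mathbf a,\boldsymbol\beta)=\lambda\|\boldsymbol\beta-\mathbf a\|^2/(2m)$. Let $\mathbf a_i=m\mathbf x$ with $\mathbf x$ uniform on the ball of radius $R$, and let the other samples be zero. Then $\boldsymbol\beta^*=\mathbf x$.

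Fix the shared randomness. Packets from workers outside $\mathcal W_i$ are functions of the earlier history. Hence $\boldsymbol\beta_T$ takes at most $2^{BN}$ values, and comparing volumes gives the first bound. With $\varepsilon_0=R2^{-bN}$, the mean squared error is at least
$$\int_0^{\varepsilon_0}2\varepsilon\,\big(1-(\varepsilon/\varepsilon_0)^w\big)\,d\varepsilon=\frac{w}{w+2}\,\varepsilon_0^2\ge\frac{\varepsilon_0^2}3 .\qquad∎$$

*Theorem 1 (Optimal Convergence Rate):* Fix any data distribution, and let
$$\theta=\max_i\mathbb E\big[4^{-bY_i^1}\big],\qquad \chi=b\min_i\mathbb E\big[Y_i^1\big].$$

(a) Every method satisfies, for all $T$,
$$\sup_{\mathcal L}\mathbb E\|\boldsymbol\beta_T-\boldsymbol\beta^*\|^2\ge\tfrac13R^2\theta^T.$$
For every $\gamma>0$ there are $\nu$ and $A$ such that QGC-DL satisfies, for all $T$,
$$\sup_{\mathcal L}\mathbb E\|\boldsymbol\beta_T-\boldsymbol\beta^*\|^2\le A(\theta+\gamma)^T.$$

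(b) Let $\chi>0$ and fix $\alpha\in(0,1)$. Consider the least $T$ for which some method attains $\|\boldsymbol\beta_T-\boldsymbol\beta^*\|\le\varepsilon$ with probability at least $\alpha$ on every instance. As $\varepsilon\to0$, it equals $(1+o(1))\log_2(1/\varepsilon)/\chi$.

(c) If an adversary instead chooses at most $s<d_{\min}$ stragglers in each iteration, the minimax mean squared error is $4^{-b(d_{\min}-s)T+o(T)}$.

*Proof:* (a) For the lower bound, apply Lemma 3 to a sample attaining $\theta$ and average over the stragglers. For the upper bound, note that
$$\mathbb E\,4^{-bN_\tau}\le\sum_i\big(\mathbb E\,4^{-bY_i^1}\big)^{\nu^2}\le m\theta^{\nu^2}.$$
The frames are independent, so (5) gives
$$\mathbb E\|\boldsymbol\beta_T-\boldsymbol\beta^*\|^2\le A_\nu^2\,\theta^{-\nu^2}\big(\theta\,4^{c/\nu}m^{1/\nu^2}\big)^T.$$
It remains to take $\nu$ large.

(b) By the law of large numbers and bounded convergence, $b\,\mathbb E[N_1]/\nu^2\to\chi$ as $\nu\to\infty$. Fix $\gamma\in(0,1)$ and a large $\nu$, and apply the law of large numbers over the frames. With probability tending to one, the right side of (5) is at most $2^{-(1-\gamma)\chi T}$. This event does not depend on the instance, which proves the upper bound.

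Conversely, let $T\le(1-\gamma)\log_2(1/\varepsilon)/\chi$ and take a sample attaining $\chi$. With probability tending to one as $\varepsilon\to0$, we have $bN\le(1-\gamma/2)\log_2(1/\varepsilon)$. By Lemma 3, the success probability is at most $o(1)+(\varepsilon^{\gamma/2}/R)^w$, which tends to zero.

(c) Here $N_\tau\ge(d_{\min}-s)\nu^2$, so (5) gives the upper bound. For the lower bound, let $s$ holders of a least replicated sample always straggle, and apply Lemma 3. ∎

With independent stragglers, the two constants are
$$\theta=\big(p+(1-p)4^{-b}\big)^{d_{\min}},\qquad \chi=b(1-p)\,d_{\min}.\tag{6}$$
Three consequences follow.

1) Only $d_{\min}$ matters. For an integer average redundancy $D$, the choice $d_i=D$ is therefore optimal among all methods. In [1] this choice was shown to minimize one upper bound. Pair-wise balance has no effect on the optimal rate.

2) With $d_i=D$, the least communication overhead $TB$ for accuracy $\varepsilon$, in the sense of part (b), is
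$$(1+o(1))\,\frac{w\log_2(1/\varepsilon)}{D(1-p)}.\tag{7}$$
Doubling the redundancy halves the overhead.

3) The bound (7) does not depend on $b$, so multi-bit messages save no communication at high accuracy. In mean square they cost strictly more, because $-\ln(p+(1-p)4^{-b})$ is strictly concave in $b$ and vanishes at $b=0$.

Theorem 1 lets $T$ grow while the other parameters stay fixed, and the constant $A$ is large. It pays for Steps 1–3. For non-convex losses, the net in Step 1 has size exponential in $w$. For $\lambda$-strongly convex losses, Step 1 can be omitted by running Step 2 from $r=R$ until $r\le\eta r_0$. We make no claim about dimension-free contraction from the first iteration onward, which is the subject of [14]. The next subsection gives finite-time bounds.

### B. The optimal error of a single iteration

Write $\bar\delta=4^7\delta\ln(e/\delta)$, with $\delta$ as in (3).

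*Lemma 4:* Suppose that $w\ge D\mu$ and that $\|\mathbf G_l\|\le2^{2^w-1}\sigma_0$ for all $l$. Then LGC-DL satisfies
$$\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2\le\frac{\bar\delta}{12}\Big(7\sum_l\|\mathbf G_l\|^2+3\|\mathbf g\|^2+n'\sigma_0^2\Big).\tag{8}$$

The proof is in Appendix B.

*Lemma 5:* Let $\mathbf X$ be uniform on $[-w^{-1/2},w^{-1/2}]^w$, and let $U_1,\dots,U_D$ be $B$-bit functions of $\mathbf X$. Let $e_k$ be the average of $\mathbb E\|\mathbf X-\mathbb E[\mathbf X\mid U_{\mathcal A}]\|^2$ over the sets $\mathcal A\subseteq\{1,\dots,D\}$ of size $k$. Then $\sum_{k=0}^Df_ke_k\ge\delta/12$.

The proof is in Appendix C.

*Theorem 2 (Optimal Gradient Error):* Let the stragglers be exchangeable, let $D$ divide $n$, and let $w\ge\max\{D\mu,\log_2\log_2(2mn)\}$. Then
$$\frac{\delta}{12}\le\Delta^*\le4^7\,\delta\ln\frac e\delta .\tag{9}$$
Moreover, suppose that the $\mathbf g_i$ are independent copies of $\mathbf X$ and that each worker stores at most $\ell$ samples. Then every code has mean squared error at least $m\delta/(12D\ell)$.

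*Proof:* For the upper bound, assign the samples to the parts through a uniformly random permutation. If $\pi$ is the probability that two given samples share a part, then
$$\mathbb E\sum_l\|\mathbf G_l\|^2=(1-\pi)\sum_i\|\mathbf g_i\|^2+\pi\|\mathbf g\|^2\le1.$$
Take $\sigma_0=1/\sqrt{n'}$. Since $\|\mathbf G_l\|\le\sqrt m$, Lemma 4 applies and gives an error of at most $\bar\delta$.

For the lower bound, take $\mathbf g_1=\mathbf X$ and set the other gradients to zero. Fix the shared randomness, and enlarge $\mathcal W_1$ to a set of $D$ workers if necessary. Packets from outside this set are constant. Given its size, the set of responding members is uniform, by exchangeability. Lemma 5 now applies.

For the last claim, fix the shared randomness. Greedily choose at least $m/(D\ell)$ samples with pairwise disjoint holder sets, and reveal all other gradients to the decoder. Each packet now depends on at most one chosen gradient. The chosen gradients are therefore independent given the straggler pattern and the received packets, so their minimum mean squared errors add. Each is at least $\delta/12$ on average, by the preceding paragraph. ∎

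The last claim shows that, at moderate load, the lower bound does not rely on a single dominant gradient. For those i.i.d. gradients, (8) with $\sigma_0^2=m/n'$ gives an error of at most $m\bar\delta$.

Equation (3) contains two known trade-offs. If $n=D$ and exactly $s<D$ workers straggle, then $\delta=4^{-b(D-s)}$, the finite-precision form of [3]. If the stragglers are independent and $b$ is large enough, then $\delta=p^D$, as in [7], [8]. We now treat fixed $b$. Let
$$\mathcal K(x)=x\ln\frac x{1-p}+(1-x)\ln\frac{1-x}p .$$

*Theorem 3 (Optimal Redundancy Exponent):* Fix $b$ and $p$, and assume independent stragglers. There is a unique $x_0\in(0,1-p)$ with
$$\int_{x_0}^{1-p}\ln\frac{(1-p)(1-y)}{py}\,\frac{dy}y=2b\ln2 .\tag{10}$$
Put $E(b,p)=\mathcal K(x_0)$. As $D\to\infty$, with $m,n,w$ satisfying the hypotheses of Theorem 2,
$$-\frac1D\ln\Delta^*\to E(b,p).$$
Furthermore, $0<E(b,p)<-\ln\big(p+(1-p)4^{-b}\big)$.

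The proof is in Appendix D. The last inequality shows that the exponent per copy is strictly larger in (6), where the workers learn over many iterations which packets have arrived.

*Corollary 1 (Convergence of LGC-DL):* Let $\nabla\hat L$ be $S$-Lipschitz and let $\hat L\ge L^*$. As in [1], assume $\|\nabla L(\mathbf a_i,\boldsymbol\beta_t)\|^2\le C$ for all $i$ and $t$. Let $n'$ divide $m$, let $w\ge D\mu$, and let $\bar\delta\le2$. Run $\boldsymbol\beta_{t+1}=\boldsymbol\beta_t-\hat{\mathbf g}_t/S$ with a fixed partition, fresh dithers and $\sigma_0=m\sqrt C/n'$. With $V=\bar\delta\,m^2CD/n$,
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\hat L(\boldsymbol\beta_t)\|^2\le\frac{4S(\hat L(\boldsymbol\beta_0)-L^*)}T+2V .$$
If $\hat L$ is also $\lambda$-strongly convex with minimum $L^*$, then
$$\mathbb E\hat L(\boldsymbol\beta_T)-L^*\le\Big(1-\frac\lambda{2S}\Big)^T(\hat L(\boldsymbol\beta_0)-L^*)+\frac V\lambda .$$

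*Proof:* Write $\mathbf g=\nabla\hat L(\boldsymbol\beta_t)$. Since $\|\mathbf G_l\|\le\sigma_0$, (8) bounds the conditional mean squared error of $\hat{\mathbf g}_t$ by $V+\|\mathbf g\|^2/2$. Smoothness gives
$$\hat L(\boldsymbol\beta_{t+1})\le\hat L(\boldsymbol\beta_t)-\frac{\|\mathbf g\|^2}{2S}+\frac{\|\hat{\mathbf g}_t-\mathbf g\|^2}{2S}.$$
Hence the expected loss decreases by at least $\mathbb E\|\mathbf g\|^2/(4S)-V/(2S)$. Summing over $t$ proves the first claim. The second follows from $\|\mathbf g\|^2\ge2\lambda(\hat L(\boldsymbol\beta_t)-L^*)$. ∎

With independent stragglers, $\bar\delta=e^{-(E(b,p)+o(1))D}$. A redundancy of order $\log T$ therefore gives the stationarity rate $O(1/T)$ with $b=1$. The best non-convex rate in [1] is $O(\log T/\sqrt T)$.

## V. NUMERICAL RESULTS

We evaluate the limits above and report no training experiments. The integrand in (10) has the antiderivative
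$$\ln\tfrac{1-p}p\,\ln y-\mathrm{Li}_2(y)-\tfrac12\ln^2y,$$
where $\mathrm{Li}_2$ is the dilogarithm. Table I lists the resulting exponents.

**TABLE I. Optimal error exponents, in nats per copy and per iteration**

| $p$ | $b$ | $x_0$ | One iteration, $E(b,p)$ | Many iterations, from (6) | Limit as $b\to\infty$, $\ln(1/p)$ |
|---|---|---|---|---|---|
| 0.1 | 1 | 0.394 | 0.767 | 1.124 | 2.303 |
| 0.1 | 2 | 0.247 | 1.200 | 1.856 | 2.303 |
| 0.5 | 1 | 0.130 | 0.306 | 0.470 | 0.693 |
| 0.5 | 2 | 0.070 | 0.439 | 0.633 | 0.693 |

Consider $p=0.1$, the default value in [1]. In a single iteration, 1-bit messages retain a third of the exponent of real-valued messages. Asymptotically, each additional copy reduces the gradient error by about 3.3 dB. In (1), a similar reduction requires doubling $D$. Over many iterations, two copies already give the mean-square factor $0.325^2\approx0.106$ per iteration.

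## VI. CONCLUSIONS

We determined the optimal convergence rate of DL with stragglers, replicated data and finitely many bits, for every data distribution. We also determined the optimal error of one coded iteration up to a logarithmic factor, together with its exact exponent in the redundancy. In both settings the logarithm of the optimal accuracy grows linearly with the number of copies, and this remains true for 1-bit messages.

We did not optimize the constants. Three questions remain open: the length of the transient in Theorem 1, the logarithmic gap in (9), and the best single-iteration error when the data distribution is required to be pair-wise balanced.

## APPENDIX A

Take $\nu$ large enough that
$$P\ge\max\{2m,\,K+3n^2\nu^2\},\qquad \Lambda>2m,\qquad \bar\eta\le\tfrac12,\qquad \eta\le\frac{\lambda r_0^2}{16SR^2}.$$

*Proof of Lemma 1:* The $K$ values determine $\varphi$ by interpolation. Each sum of $m$ digits is at most $m(Q-1)<P$, so it is recovered as an integer. This gives $\mathbf z=\sum_i\mathbf z_i$ modulo $\Lambda$. Every entry of $\mathbf z$ has magnitude at most $\Lambda/4+m/2<\Lambda/2$, so $\mathbf z$ itself is determined. Rounding contributes an error of at most $(4\bar v/\Lambda)\,m\sqrt w/2=\eta\bar v$.

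Now consider a moment when a batch is formed. Fewer than $K$ values of the current $\varphi$ are known. Every earlier batch of this query that is still incomplete has a symbol with a packet in some queue. A queue has at most $\nu^2$ packets, which meet at most $\nu+1$ symbols. Hence at most $n(\nu+1)$ batches are incomplete.

Each batch, including the new one, carries at most $n\nu$ values. So the batches of one query carry fewer than
$$K+n^2\nu(\nu+1)+n\nu\le K+3n^2\nu^2$$
values in total. In particular, $\mathbb F_P$ contains enough evaluation points, and it contains the at most $n\nu$ nodes of each batch. Every batch belongs to one of the $J$ completed queries or to the current one, which proves the count. ∎

*Proof of Lemma 2:* We first check, step by step, that the query bounds are valid and that $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le r$. By (2), $\mathbf H^*=\nabla^2\hat L(\boldsymbol\beta^*)\succeq\lambda\mathbf I$. Within distance $r_0$ of $\boldsymbol\beta^*$, the eigenvalues of the Hessian therefore lie in $[\lambda/2,S]$. Also, $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le r\le r_0$ implies $\|\nabla\hat L(\boldsymbol\beta)\|\le Sr$.

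*Step 1.* On the ball of radius $R$, we have $0\le\hat L-\hat L(\boldsymbol\beta^*)\le2SR^2$, so the query bound is valid. Some net point has excess loss at most $\lambda r_0^2/4$. The selected point has excess loss at most
$$\lambda r_0^2/4+4\eta SR^2\le\lambda r_0^2/2 .$$
By (2), it lies within $r_0$ of $\boldsymbol\beta^*$.

*Step 2.* The new distance is at most $(1-\lambda/(2S))r+\eta r\le(1-\lambda/(4S))r$. After the prescribed number of repetitions, it is at most $\eta r_0$.

*Step 3.* All points involved lie within $2\eta r_0$ of $\boldsymbol\beta^*$. Each column of $\mathbf H-\mathbf H^*$ therefore has norm at most $\eta S+2M\eta r_0\le2\eta S$. Thus
$$\|\mathbf H-\mathbf H^*\|\le2\sqrt w\,\eta S\le\lambda/2,\qquad\|\mathbf H^{-1}\|\le2/\lambda .$$

*Step 4.* Write $\hat{\mathbf g}=\mathbf H^*(\boldsymbol\beta-\boldsymbol\beta^*)+\boldsymbol\xi$. Since $r\le\eta r_0$, we have $\|\boldsymbol\xi\|\le Mr^2/2+\eta Sr\le2\eta Sr$. The new error is
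$$\mathbf H^{-1}\big[(\mathbf H-\mathbf H^*)(\boldsymbol\beta-\boldsymbol\beta^*)-\boldsymbol\xi\big],$$
and its norm is at most $(2/\lambda)(2\sqrt w+2)\eta Sr\le\bar\eta r$.

Let $J_0$ be the number of queries in Steps 1–3. It does not depend on the instance or on the stragglers. The error never exceeds $R$, so after $J$ queries it is at most $R\bar\eta^{\,J-J_0}$.

Next, $Q\ge2^{\nu B}/(4m)$ and $\bar\eta=16mwS/(\lambda\Lambda)$. With $c'=\log_2(64m^2wS/\lambda)$, this gives $\log_2(1/\bar\eta)\ge\nu^3(B\nu-c')$. For large $\nu$ it follows that
$$\frac{\log_2(1/\bar\eta)}{K+3n^2\nu^2}\ge b\nu-c_1,\qquad c_1=\frac{c'+3bn^2}{w}.$$
By definition, $N_\tau/\nu-n\le\kappa_\tau\le n\nu$. Lemma 1 now yields
$$(J+1)\log_2\frac1{\bar\eta}\ \ge\ (b\nu-c_1)\sum_\tau\kappa_\tau\ \ge\ \sum_\tau\big(bN_\tau-(b+c_1)n\nu\big).$$
There are at most $T/\nu^2$ completed frames. This proves (5) with $c=(b+c_1)n$ and $A_\nu=R\bar\eta^{-(J_0+1)}$. ∎

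## APPENDIX B

Any $k$ packets of a group determine layers $1,\dots,k$. Their total length is
$$k\bar C_k-\sum_{h<k}\bar C_h\ \ge\ kC_k-k\mu-\sum_{h<k}C_h\ =\ w\rho_k-k\mu\ \ge\ w(\rho_k-1).$$
If $\rho_k\ge6$, this covers the $5w$ initial bits and $j=\lfloor\rho_k\rfloor-6$ fractional bits of every entry. The decoder is therefore well defined.

Because of the dither, each entry of $\hat{\mathbf x}-\mathbf x$ is uniform on a centered interval of length $2^{-j}$. Hence $\hat{\mathbf G}$ is unbiased given $k$, and its mean squared error is
$$\frac{\sigma^24^{-j}}{12}\le\frac{4^7\sigma^2}{12}\cdot\frac\delta{F_k}.$$
We have $\sum_{k:F_k\ge\delta}f_k/F_k\le\ln(e/\delta)$. Indeed, the first term is at most $1$, and each later term is at most $\ln(F_k/F_{k-1})$. Also $\sigma^2\le\sigma_0^2+4\|\mathbf G\|^2$.

Given the straggler pattern, the errors of the groups that are not lost are independent and centered. They are therefore orthogonal to each other and to the error from the lost groups. Their total contribution is at most
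$$\frac{\bar\delta}{12}\Big(n'\sigma_0^2+4\sum_l\|\mathbf G_l\|^2\Big).\tag{11}$$

A group is lost with probability $\pi_1=\Pr(F_Y<4^6\delta)\le4^6\delta\le\bar\delta/4$. By exchangeability, any two groups are both lost with the same probability $\pi_2\le\pi_1$; put $\pi_2=0$ if $n'=1$. The lost groups contribute
$$(\pi_1-\pi_2)\sum_l\|\mathbf G_l\|^2+\pi_2\|\mathbf g\|^2\le\frac{\bar\delta}4\Big(\sum_l\|\mathbf G_l\|^2+\|\mathbf g\|^2\Big).$$
Adding (11) gives (8). ∎

## APPENDIX C

All information quantities are in nats. Let $\Delta=\sum_kf_ke_k$. It is positive, because the packets take finitely many values. Put $\alpha=w/\Delta$. For independent standard Gaussian vectors $\boldsymbol\xi_0,\dots,\boldsymbol\xi_D$, independent of $\mathbf X$, define
$$\mathbf Z_k=\sqrt{\alpha f_k}\,\mathbf X+\boldsymbol\xi_k,\qquad \mathbf Z^k=(\mathbf Z_0,\dots,\mathbf Z_k),$$
with $\mathbf Z^{-1}$ empty. Let $H_k(\mathbf Z)$ be the average of $H(U_{\mathcal A}\mid\mathbf Z)$ over $|\mathcal A|=k$, and put
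$$\gamma_k=H_k(\mathbf Z^{k-1})-H_k(\mathbf Z^k)\ge0,\qquad \Gamma_k=\gamma_0+\dots+\gamma_k .$$
Note that $\gamma_0=0$.

Han's inequality [24, Thm. 17.6.1] states that the average entropy of a $k$-element subset of random variables, divided by $k$, is nonincreasing in $k$. Applied conditionally, it gives
$$\frac{H_k(\mathbf Z^{k-1})}k\ge\frac{\gamma_k}k+\frac{H_{k+1}(\mathbf Z^k)}{k+1},\qquad 1\le k<D.$$
Also $H_1(\mathbf Z^0)\le B\ln2$ and $H_D(\mathbf Z^{D-1})\ge\gamma_D$. Therefore
$$B\ln2\ \ge\ \sum_{k=1}^D\frac{\gamma_k}k\ =\ \sum_{k=1}^{D-1}\Big(\frac1k-\frac1{k+1}\Big)\Gamma_k+\frac{\Gamma_D}D.\tag{12}$$

We next bound $\Gamma_k$ from below. Since $U_{\mathcal A}$ is a function of $\mathbf X$,
$$I(U_{\mathcal A};\mathbf Z_k\mid\mathbf Z^{k-1})=I(\mathbf X;\mathbf Z_k\mid\mathbf Z^{k-1})-I(\mathbf X;\mathbf Z_k\mid\mathbf Z^{k-1},U_{\mathcal A}).$$
Let $e_{\mathcal A}$ be the mean squared error of $\mathbb E[\mathbf X\mid U_{\mathcal A}]$. By the Gaussian maximum-entropy bound, the last term is at most
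$$h\big(\mathbf Z_k-\sqrt{\alpha f_k}\,\mathbb E[\mathbf X\mid U_{\mathcal A}]\big)-h(\boldsymbol\xi_k)\le\frac w2\ln\Big(1+\frac{\alpha f_ke_{\mathcal A}}w\Big)\le\frac{\alpha f_ke_{\mathcal A}}2 .$$
Average over $\mathcal A$ and sum over the indices $0,\dots,k$. The chain rule gives
$$\Gamma_k\ge I(\mathbf X;\mathbf Z^k)-\frac{\alpha\Delta}2=I(\mathbf X;\mathbf Z^k)-\frac w2 .$$

If $F_k>0$, a weighted average of $\mathbf Z_0,\dots,\mathbf Z_k$ equals $\mathbf X$ plus Gaussian noise of variance $1/(\alpha F_k)$ per entry. Hence
$$h(\mathbf X\mid\mathbf Z^k)\le\frac w2\ln\frac{2\pi e}{\alpha F_k},\qquad\text{while}\qquad h(\mathbf X)=\frac w2\ln\frac4w .$$
Put $x=\pi e^2\Delta/2$. We obtain $\Gamma_k\ge\frac w2\ln(F_k/x)$. Together with $\Gamma_k\ge0$, this gives
$$\Gamma_k\ge(w\ln2)\,\rho_k(x),\qquad 0\le k\le D.\tag{13}$$

If $x\ge1$, then $x\ge\delta$. Suppose that $x<1$. The case $k=0$ of (13) gives $x\ge F_0$. Substituting (13) into (12) and using (4) gives $B\ln2\ge\frac w2\Psi(x)$. So $x\ge\delta$ by (3) in this case too. Since $\pi e^2/2<12$, the lemma follows. ∎

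## APPENDIX D

The function $\mathcal K$ decreases from $\ln(1/p)$ to $0$ on $[0,1-p]$. Let $x(z)$ be its inverse, and put
$$\Phi(Z)=\int_0^Z\frac{dz}{x(z)},\qquad 0\le Z<\ln(1/p).$$
The substitution $z=\mathcal K(y)$ shows that $\Phi(\mathcal K(x_0))$ is the left side of (10). That integral increases continuously from $0$ to $\infty$ as $x_0$ decreases from $1-p$ to $0$. So $x_0$ exists and is unique, $E=E(b,p)$ is positive, and $\Phi(E)=2b\ln2$.

The standard binomial tail estimate gives $-D^{-1}\ln F_{\lfloor xD\rfloor}\to\mathcal K(x)$ for $0<x<1-p$. Consequently $q(e^{-Dz})/D\to x(z)$ for $0<z<\ln(1/p)$. For fixed $Z\in(0,\ln(1/p))$, we obtain
$$\Psi(e^{-DZ})=\int_0^Z\frac{D\,dz}{q(e^{-Dz})}\ \longrightarrow\ \Phi(Z).$$
Bounded convergence applies here, because the integrand is nondecreasing in $z$ and its value at $Z$ converges. Since $\Phi$ is strictly increasing, (3) gives $-D^{-1}\ln\delta\to E$. By (9) and $\ln(e/\delta)\le1+2bD\ln2$, the same limit holds for $\Delta^*$.

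Finally, put $a=2b\ln2$ and $x^*=(1-p)4^{-b}/(p+(1-p)4^{-b})$, which lies in $(0,1-p)$. With $z^*=\mathcal K(x^*)$, direct substitution gives
$$-\ln\big(p+(1-p)4^{-b}\big)=z^*+ax^* .$$
If $z^*\ge E$, the right side exceeds $E$. If $z^*<E$, then
$$a=\Phi(E)\ge\int_{z^*}^E\frac{dz}{x(z)}>\frac{E-z^*}{x^*},$$
and again it exceeds $E$. ∎
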